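# LAGRANGE MULTIPLIERS IN THE INTERIOR PROXIMAL METHOD ON NON-POLYHEDRAL SETS: A CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior proximal method of Kaplan and Tichatschke treats variational inequalities with nonlinear convex constraints by means of the kernel $-(-t)^p$, and its iterates converge for every $p\in(0,1)$. We ask whether its Lagrange multiplier estimates converge when the multiplier is not unique, and show that the answer depends on $p$. Suppose that the operator is maximal monotone, paramonotone and locally bounded, that strict complementarity holds, and that the Hessians of the active constraints have a positive definite sum. For $p<1/2$ the averaged estimates converge to an explicit center of the multiplier set, also when the subproblems are solved with summable errors. For every $p\ge1/2$, and for the entropy kernel, they diverge for a polynomial operator on the intersection of two ellipsoids. For active constraints of order $r\ge2$, convergence holds if $p<1/r$ and can fail for every $p>1/r$.

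**Keywords:** variational inequalities, Bregman function, proximal algorithm, Lagrange multipliers, dual convergence.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 90C25, 90C46.

## 1. Introduction

The proximal point method of Martinet [11] and Rockafellar [13] replaces a monotone problem by a sequence of regularized ones. If the regularization uses a Bregman function whose gradient blows up at the boundary of the feasible set, the subproblems also lose their constraints. We consider this approach for

$$\mathbf{VI}(\mathcal Q,K)\qquad \text{find } x\in K,\ q\in\mathcal Q(x):\quad\langle q,y-x\rangle\ge0\quad\forall\,y\in K,$$

where $\mathcal Q$ is maximal monotone and $K=\{x\in\mathbb R^n: g_i(x)\le0,\ i\in I\}$, with $I$ finite.

For affine and strictly convex constraints, Kaplan and Tichatschke [10] introduced the function

$$h(x)=\sum_{i\in I}\varphi(g_i(x))+\theta\sum_{j=1}^n|x_j|^\gamma,\qquad\gamma>1,\tag{1}$$

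where $\theta=1$, or $\theta=0$ if $K$ is bounded. As kernel $\varphi$ they propose either

$$\varphi(t)=-(-t)^p,\qquad 0<p<1,\tag{2}$$

or an *entropy kernel*, which equals $t-t\ln(-t)$ on $[-\frac12,0]$.

**Interior proximal method:** *Choose $x^1\in\operatorname{int}K$. Given $x^k$, find $x^{k+1}\in\operatorname{int}K$ and $q^{k+1}\in\mathcal Q_{\epsilon_k}(x^{k+1})$ with*

$$q^{k+1}+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)=e^{k+1}.\tag{3}$$

Here $\mathcal Q_\epsilon$ is the $\epsilon$-enlargement of $\mathcal Q$ and $e^{k+1}$ is an error vector. The convergence theorem of [10] makes no distinction between these kernels.

The method supplies dual information at no extra cost. With

$$\tau_k:=\frac1{\chi_k},\qquad\sigma_k:=\tau_1+\dots+\tau_{k-1},\qquad u_i^k:=\varphi'(g_i(x^k)),$$

the natural multiplier estimates are

$$\mu^k:=\frac{u^{k+1}-u^k}{\tau_k},\qquad\lambda^k:=\frac{u^k}{\sigma_k}=\frac1{\sigma_k}\Big(u^1+\sum_{j<k}\tau_j\mu^j\Big).$$

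Do they converge? The question has content when the multiplier is not unique. This may be caused by dependent constraint gradients. For a multi-valued operator it can happen with a single constraint.

For linearly constrained convex programs, Iusem and Monteiro [9] proved that the averaged dual sequence converges to a center of the dual optimal set, for a broad class of Bregman functions. For linear programs, convergence without averaging was obtained in [7]. Related centers describe the limits of barrier trajectories [2] and of dual trajectories of Hessian gradient flows under linear constraints [1]. Multipliers in infeasible interior point methods are studied in [8]. Recent work on Bregman methods near the boundary [3, 6, 12] is concerned with the primal iterates. We know of no result on the convergence of $\lambda^k$ or $\mu^k$ under nonlinear constraints with non-unique multipliers.

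In the present paper we show that curvature of the constraints creates a critical value of $p$. The mechanism is a competition between two scales. The slacks of the active constraints are of order $\sigma_k^{-1/(1-p)}$, whereas the error made by linearizing these constraints can be of order $\sigma_k^{-2}$. If the slacks dominate, they select a center. If they do not, the estimates follow the direction from which $x^k$ approaches the solution, and this direction can rotate forever.

Section 2 proves convergence below the critical exponent, under strict complementarity and a condition on the order of the active constraints. The main step is an exact asymptotic formula for the Bregman distance to the solution. Section 3 states the sharpness results and treats the estimates $\mu^k$. The counterexamples are constructed in the Appendix.

## 2. Convergence of the multiplier estimates

The following assumptions are in force throughout.

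- **A1** *$\mathcal Q$ is maximal monotone, paramonotone on $K$, and $K\subset\operatorname{int}\operatorname{dom}\mathcal Q$.*
- **A2** *The $g_i$ are convex and continuously differentiable on $\mathbb R^n$, the maximum of the non-affine ones is strictly convex on $K$, and there is $\tilde x$ with $g_i(\tilde x)<0$ for all $i\in I$.*
- **A3** *$VI(\mathcal Q,K)$ has a solution.*

By A1, $\mathcal Q$ is locally bounded at each point of $K$. The parameters satisfy

$$0<\chi_k\le\bar\chi,\qquad\epsilon_k\ge0,\qquad\sum_k\tau_k\epsilon_k<\infty,\qquad\sum_k\tau_k\|e^{k+1}\|<\infty.\tag{4}$$

The method is called *exact* if $\epsilon_k=0$ and $e^{k+1}=0$ for all $k$.

We use the following result ([10], Theorem 3): *under A1–A3 and (4), with the kernel (2) or the entropy kernel, the sequence $\{x^k\}$ converges to a solution $x^*$.*

Put $I_0:=\{i:g_i(x^*)=0\}$ and

$$\Lambda:=\Big\{\lambda\in\mathbb R_+^I:\ \lambda_i=0\ (i\notin I_0),\ \ -\sum_{i\in I_0}\lambda_i\nabla g_i(x^*)\in\mathcal Q(x^*)\Big\}.$$

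This set is closed and convex, and it is bounded by Slater's condition. The letters $c,C$ denote positive constants that do not depend on $k$.

**Lemma 1.** *For each of the kernels above, $\{\lambda^k\}$ is bounded and $\operatorname{dist}(\lambda^k,\Lambda)\to0$.*

**Proof.** Let $\bar q^k:=\sigma_k^{-1}\sum_{j<k}\tau_jq^{j+1}$. Summing (3), and using (4) and $\sigma_k\to\infty$, we get

$$\bar q^k+\sum_{i\in I}\lambda_i^k\nabla g_i(x^k)\to0.\tag{5}$$

By the Brønsted–Rockafellar property [5], the graph of $\mathcal Q$ contains a pair whose components are within $\sqrt{\epsilon_k}$ of $x^{k+1}$ and $q^{k+1}$. Since $\epsilon_k\to0$ and $\mathcal Q$ is locally bounded with closed graph, $\operatorname{dist}(q^k,\mathcal Q(x^*))\to0$. The set $\mathcal Q(x^*)$ is convex and compact, so the same holds for $\bar q^k$.

For $i\notin I_0$ the sequence $\{u_i^k\}$ converges, hence $\lambda_i^k\to0$. For $i\in I_0$ and large $k$,

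$$\langle\nabla g_i(x^k),\tilde x-x^k\rangle\le g_i(\tilde x)/2<0.$$

Multiplying (5) by $\tilde x-x^k$ therefore shows that $\{\lambda^k\}$ is bounded. By (5), its cluster points lie in $\Lambda$. ■

In the rest of this section $\varphi$ is given by (2), and the origin is moved to $x^*$. Sums without a range are taken over $I_0$. For $i\in I_0$ define the non-negative functions

$$G_i(x):=g_i(x)-\langle\nabla g_i(0),x\rangle,\qquad P_i(x):=\langle\nabla G_i(x),x\rangle-G_i(x),$$

and let $G:=\sum G_i$, $P:=\sum P_i$. We impose two conditions at the solution.

- **C1** (*strict complementarity*) *Some $\lambda\in\Lambda$ has $\lambda_i>0$ for all $i\in I_0$.*
- **C2** (*order $r$*) *For some $r\ge2$, as $x\to0$,*
$$P_i(x)\le(r-1)G_i(x)+o(G(x))\quad(i\in I_0),\qquad P(x)\ge c\|x\|^r.$$

**Remark 1.** If the active constraints are $C^2$ near $x^*$ and $\sum\nabla^2g_i(x^*)$ is positive definite, Taylor's formula gives C2 with $r=2$.

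If they are polynomials of degree at most $d$ and one of them is strictly convex, C2 holds with $r=d^2$. Indeed, Markov's inequality for the non-negative, non-decreasing polynomials $t\mapsto G_i(tx)$ and $t\mapsto P(tx)$ on $[0,1]$ gives $\langle\nabla G_i(x),x\rangle\le d^2G_i(x)$ and $\langle\nabla P(x),x\rangle\le d^2P(x)$. Moreover, $P>0$ on the unit sphere.

The functions $G_i$ and $P_i$ are the two Bregman distances of $g_i$ between $x$ and $x^*$. Thus the first part of C2 is a local relative of the symmetry coefficient of [4], applied here to the constraints. ◇

Let $\nu:=p/(1-p)$ and

$$\psi(u):=\sup_{s\ge0}\,(s^p-us)=(1-p)(p/u)^\nu\quad(u>0),\qquad\psi(0):=+\infty.\tag{6}$$

For $u=u_i^k$ the supremum is attained at $s=-g_i(x^k)$, so that $g_i(x^k)=\psi'(u_i^k)$. Under C1 the function $\Psi(\lambda):=\sum\psi(\lambda_i)$ has a unique minimizer $\lambda^c$ on $\Lambda$, and $\lambda^c_i>0$ for $i\in I_0$. We call $\lambda^c$ the *$p$-center* of $\Lambda$. Equivalently, it minimizes $\sum\lambda_i^{-\nu}$. Put $\Psi^*:=\Psi(\lambda^c)$.

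Write $h=\sum\varphi\circ g_i+h_1$, where $h_1$ is convex and continuously differentiable near $0$. Let

$$D_k:=D_h(x^*,x^k)=h(0)-h(x^k)+\langle\nabla h(x^k),x^k\rangle,$$

and let $R_k\ge0$ be the same expression formed with $h_1$. Since $\langle\nabla g_i(x),x\rangle=P_i(x)+g_i(x)$, we obtain from (6)

$$D_k=\sum\big[\psi(u_i^k)+u_i^kP_i(x^k)\big]+R_k.\tag{7}$$

**Lemma 2.** *The sequence $\{D_k\}$ is bounded. If C2 holds and $p<1/r$, then $\|x^k\|=o(D_k)$.*

**Proof.** Take $\lambda^*\in\Lambda$ and put $q^*:=-\sum\lambda_i^*\nabla g_i(0)\in\mathcal Q(0)$. By the definition of the enlargement, $\langle q^{k+1}-q^*,x^{k+1}\rangle\ge-\epsilon_k$. Hence (3) yields

$$D_{k+1}\le h(0)-h(x^{k+1})+\langle\nabla h(x^k)-\tau_kq^*,x^{k+1}\rangle+\tau_k\big(\epsilon_k+\|e^{k+1}\|\,\|x^{k+1}\|\big).\tag{8}$$

Since $h$ is convex and $\langle q^*,x^{k+1}\rangle\ge0$, the right-hand side exceeds $D_k$ by at most its last term. That term is summable by (4), so $\{D_k\}$ is bounded.

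By (6), $\psi(u)+us\ge s^p$ for $s\ge0$. Thus (7) and C2 give

$$D_k\ge\sum P_i(x^k)^p\ge P(x^k)^p\ge c\|x^k\|^{pr}.$$

The last assertion follows from $pr<1$ and $x^k\to0$. ■

The next lemma is the central estimate. It applies (8) with a multiplier that changes from step to step. This multiplier is kept close to $\lambda^k$, to control the curvature terms, and is shifted towards $\lambda^c$, to decrease $\Psi$.

**Lemma 3.** *Let C1 and C2 hold with $p<1/r$. Put $E_k:=\sigma_k^\nu D_k$ and $\beta_k:=\tau_k/\sigma_{k+1}$. Then there is $t\in(0,\frac12)$ such that, for large $k$,*

$$\big(1-o(\beta_k)-\tau_k\|e^{k+1}\|\big)E_{k+1}\le(1-t\beta_k)E_k+t\beta_k\big(\Psi^*+o(1)\big)+\sigma_{k+1}^\nu\tau_k\epsilon_k.\tag{9}$$

**Proof.** Fix $r'>r$ with $pr'<1$, that is, $\nu(r'-1)<1$. Set

$$t:=\frac{1-\nu(r'-1)}{r'},\qquad\text{so that}\qquad(\nu+t)(r'-1)=1-t,\quad\nu+t<1.$$

For large $k$ write $x,x^+,\tau,\beta$ for $x^k,x^{k+1},\tau_k,\beta_k$, and put $\omega:=(1-t\beta)(1-\beta)^\nu$. Note that $1-\beta=\sigma_k/\sigma_{k+1}$. Bernoulli's inequality gives $\omega\ge(1-\beta)^{\nu+t}$, and consequently

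$$1-\omega\le\beta,\qquad\omega^{1-r'}\le\Big(1+\frac\tau{\sigma_k}\Big)^{1-t}\le1+(1-t)\frac\tau{\sigma_k}.\tag{10}$$

Let $\pi^k$ be the projection of $\lambda^k$ onto $\Lambda$, and choose $\lambda^*:=(1-t)\pi^k+t\lambda^c\in\Lambda$. By Lemma 1 and C1 there are numbers $\kappa_k\ge\frac12$ with $\kappa_k\to1$ and

$$\lambda_i^*\ge(1-t)\lambda_i^k+t\kappa_k\lambda_i^c,\qquad i\in I_0.\tag{11}$$

Put $u_i':=u_i^k+\tau\lambda_i^*$. By (6), $-\varphi(g_i(x^+))\le\psi(u_i')-u_i'g_i(x^+)$. Inserting this into (8), we find that the terms containing $\nabla g_i(0)$ cancel, and

$$D_{k+1}\le S_1+S_2+S_3+\tau\big(\epsilon_k+\|e^{k+1}\|\,\|x^+\|\big),\tag{12}$$

where

$$S_1:=\sum\psi(u_i'),\qquad S_2:=\sum\big[u_i^k\langle\nabla G_i(x),x^+\rangle-u_i'G_i(x^+)\big],$$

$$S_3:=h_1(0)-h_1(x^+)+\langle\nabla h_1(x),x^+\rangle.$$

We estimate these three terms in turn.

• By (11), $u_i'\ge\sigma_{k+1}\big[(1-t\beta)\lambda_i^k+t\beta\kappa_k\lambda_i^c\big]$. The function $\psi$ is decreasing, convex and homogeneous of degree $-\nu$. Therefore

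$$S_1\le\omega\sum\psi(u_i^k)+t\beta\,\sigma_{k+1}^{-\nu}\kappa_k^{-\nu}\Psi^*.$$

• Let $w_i:=\lambda_i^k+\frac t2\lambda_i^c$ and $F:=\sum w_iG_i$. The weights are bounded above and away from zero, uniformly in $k$. By C2 there is $\rho>0$, independent of $k$, such that $\langle\nabla F(y),y\rangle\le r'F(y)$ for $\|y\|\le\rho$.

For large $k$ we have $\hat\omega:=\max\{\omega,\|x^+\|/\rho\}\le1$. Integration along the ray through $x^+$ gives

$$F(x^+/\hat\omega)\le\hat\omega^{-r'}F(x^+).$$

By convexity, $\langle\nabla G_i(x),x^+\rangle\le\hat\omega\big[P_i(x)+G_i(x^+/\hat\omega)\big]$. Hence

$$S_2\le\hat\omega\sum u_i^kP_i(x)+\sigma_k\sum\lambda_i^k\big[\hat\omega G_i(x^+/\hat\omega)-G_i(x^+)\big]-\tau\sum\lambda_i^*G_i(x^+).$$

Each bracket is non-negative, since $G_i$ is convex and $G_i(0)=0$. So we may replace $\lambda_i^k$ by $w_i$ in the middle term. By (10) and (11), that term is then at most

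$$\sigma_k(\hat\omega^{1-r'}-1)F(x^+)\le(1-t)\tau F(x^+)\le\tau\sum\lambda_i^*G_i(x^+).$$

Furthermore, $\hat\omega-\omega\le(1-\omega)\|x^+\|/\rho$ and $\sum u_i^kP_i(x)\le D_k\le C$. We conclude that

$$S_2\le\omega\sum u_i^kP_i(x)+C\beta\|x^+\|.$$

• Convexity of $h_1$ gives $S_3\le R_k$, and its local Lipschitz continuity gives $S_3\le C\|x^+\|$. Combining these with the weights $\omega$ and $1-\omega\le\beta$, we get

$$S_3\le\omega R_k+C\beta\|x^+\|.$$

In view of (7), inequality (12) now reads

$$D_{k+1}\le\omega D_k+t\beta\sigma_{k+1}^{-\nu}\kappa_k^{-\nu}\Psi^*+\big(C\beta+\tau\|e^{k+1}\|\big)\|x^+\|+\tau\epsilon_k.$$

Multiply by $\sigma_{k+1}^\nu$. Since $\omega\sigma_{k+1}^\nu=(1-t\beta)\sigma_k^\nu$ and $\|x^+\|=o(D_{k+1})$ by Lemma 2, we obtain (9). ■

**Theorem 1.** *Let A1–A3, C1, C2 and (4) hold, and let $\varphi$ be the kernel (2) with $p<1/r$. Suppose also that $\sum_k\sigma_{k+1}^\nu\tau_k\epsilon_k<\infty$, which is automatic if the enlargement is not used. Then*

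(i) *$\lambda^k$ converges to the $p$-center $\lambda^c$;*

(ii) *$\sigma_k^{\nu}D_h(x^*,x^k)\to\Psi(\lambda^c)$;*

(iii) *$\|x^k-x^*\|^r=o\big(\sigma_k^{-1/(1-p)}\big)$.*

**Proof.** Put $\eta_k:=\tau_k\|e^{k+1}\|$ and $\zeta_k:=\sigma_{k+1}^\nu\tau_k\epsilon_k$. Both sequences are summable. For large $k$, (9) implies

$$\big(1-\tfrac t2\beta_k-\eta_k\big)E_{k+1}\le\big(1-\tfrac t2\beta_k\big)\max\{E_k,\,2\Psi^*+2\}+\zeta_k.$$

Hence $\{E_k\}$ is bounded. Returning to (9), we find for each $\delta>0$ and all large $k$

$$E_{k+1}-\Psi^*-\delta\le(1-t\beta_k)(E_k-\Psi^*-\delta)+C\eta_k+\zeta_k.$$

Since $\prod_{j=2}^{k-1}(1-\beta_j)=\sigma_2/\sigma_k\to0$, the series $\sum_k\beta_k$ diverges. Iterating the last inequality gives $\limsup E_k\le\Psi^*$.

On the other hand, by (7),

$$E_k\ge\Psi(\lambda^k)+\sigma_k^{1+\nu}\sum\lambda_i^kP_i(x^k).\tag{13}$$

Every cluster point $\bar\lambda$ of $\{\lambda^k\}$ lies in $\Lambda$, and $\Psi(\bar\lambda)\le\Psi^*$ by lower semicontinuity. Thus $\bar\lambda=\lambda^c$, which proves (i).

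Now (13) gives (ii) and $P(x^k)=o(\sigma_k^{-1-\nu})$. Since $1+\nu=1/(1-p)$, statement (iii) follows from C2. ■

The limit does not depend on the starting point, on the parameters $\chi_k$ or on the errors.

**Remark 2.** If all active constraints are affine and $\mathcal Q(x^*)$ is a singleton, then $\lambda^k$ converges for every $p\in(0,1)$, even without C1. This is essentially the situation of [9], and we recall the argument.

Let $B$ be the set of indices that are positive for some element of $\Lambda$, and let $\lambda^c$ minimize $\sum_{i\in B}\psi(\lambda_i)$ on $\Lambda$. For a cluster point $\bar\lambda$, the vector $d:=\lambda^c-\bar\lambda$ satisfies $\sum_{i\in B}d_i\nabla g_i(x^*)=0$. Hence $\sum_{i\in B}d_ig_i(x^k)=0$, that is,

$$\sum_{i\in B}d_i\psi'(\lambda_i^k)=0.$$

An index $i\in B$ with $\bar\lambda_i=0$ has $d_i>0$ and would send this sum to $-\infty$ along the subsequence. So there is no such index. In the limit $\sum_{i\in B}d_i\psi'(\bar\lambda_i)=0$, and strict convexity gives $\bar\lambda=\lambda^c$. ◇

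## 3. The critical exponent

The restriction on $p$ in Theorem 1 is not caused by the method of proof, and C1 cannot be omitted.

**Theorem 2.** *In each of the following cases there is a problem satisfying A1–A3, with bounded $K$ and a unique solution, such that $\{\lambda^k\}$ diverges for the exact method with $\theta=0$ and $\chi_k\equiv1$. Divergence occurs for every starting point outside a fixed line.*

(a) *The kernel is (2) with $p\ge1/2$, or the entropy kernel. The operator is a polynomial map, $K\subset\mathbb R^3$ is the intersection of two ellipsoids, and C1 and C2 hold with $r=2$.*

(b) *A number $r\ge2$ is given, and the kernel is (2) with $p>1/r$, or the entropy kernel. The operator is the subdifferential of a finite convex function, $K\subset\mathbb R^2$ is given by one constraint, and C1 and C2 hold with this $r$. For $r=2$, $K$ is a disc.*

(c) *The kernel is (2) with any $p\in(0,1)$. The operator is the subdifferential of a finite convex function and $K$ is a half-disc. Condition C2 holds with $r=2$, but C1 fails.*

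Parts (a), (b) and (c) are proved in Examples 1, 2 and 3 of the Appendix. Convergence of $\mu^k$ would imply that of $\lambda^k$, so $\mu^k$ diverges in these examples too.

**Corollary 1.** *Consider the problems satisfying A1–A3 for which*

- *$\mathcal Q$ is single-valued on $K$,*
- *each $g_i$ is affine or is $C^2$ with positive definite Hessian,*
- *C1 holds at every solution where a non-affine constraint is active.*

*For the exact method with kernel (2), the estimates $\lambda^k$ converge for all these problems, all starting points and all $\chi_k\in(0,\bar\chi]$ if and only if $p<1/2$.*

Indeed, let $p<1/2$. If a non-affine constraint is active at $x^*$, Theorem 1 and Remark 1 apply. Otherwise Remark 2 applies. The converse is Theorem 2(a).

### 3.1. Estimates without averaging

For regular data, the estimates obtained from the individual subproblems have the same limit as their averages.

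**Theorem 3.** *Let A1–A3, C1 and (4) hold, and let $\varphi$ be the kernel (2) with $p<1/2$. Suppose that, near $x^*$, the operator $\mathcal Q$ is single-valued and Lipschitz continuous and the active constraints are $C^2$, with $\sum\nabla^2g_i(x^*)$ positive definite. If*

$$\epsilon_k=0,\qquad\tau_k=o(\sigma_k),\qquad\|e^{k+1}\|=o\big(\sigma_k^{-(1+\nu)/2}\big),$$

*then $\mu^k\to\lambda^c$.*

**Proof.** Theorem 1 applies with $r=2$. For $i\notin I_0$, the sequence $\{u_i^k\}$ converges and $\tau_k\ge1/\bar\chi$, so $\mu_i^k\to0$. For $i\in I_0$ put $v_i:=\mu_i^k-\lambda_i^c$. Write $\Delta:=x^{k+1}-x^k$, $\tau:=\tau_k$ and $\sigma:=\sigma_k$. Then (3) becomes

$$\tau\Big[w+\sum v_i\nabla g_i(x^{k+1})\Big]+\sum u_i^k\big[\nabla g_i(x^{k+1})-\nabla g_i(x^k)\big]+\nabla h_1(x^{k+1})-\nabla h_1(x^k)=0,\tag{14}$$

where $w:=\mathcal Q(x^{k+1})+\sum\lambda_i^c\nabla g_i(x^{k+1})-e^{k+1}$. Theorem 1(iii) gives $\|w\|=o(\sigma^{-(1+\nu)/2})$.

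By Theorem 1(i) and $\tau=o(\sigma)$, we have $u_i^{k+1}/u_i^k\to1$. In particular, $\tau\|v\|=o(\sigma)$. The mean value theorem, applied to $g_i(x^k)=\psi'(u_i^k)$, gives

$$\langle\nabla g_i(x^{k+1}),\Delta\rangle=\tau\sigma^{-2-\nu}a_i^k\mu_i^k+O(\|\Delta\|^2),\qquad a_i^k\to a_i:=\psi''(\lambda_i^c)>0.$$

Multiply (14) by $\Delta$. The second sum contributes at least $c\sigma\|\Delta\|^2$, and the contribution of $h_1$ is non-negative. The terms $\tau v_i\,O(\|\Delta\|^2)$ are $o(\sigma)\|\Delta\|^2$. Applying Young's inequality to $\tau\|w\|\|\Delta\|$ and dividing by $\tau^2\sigma^{-2-\nu}$, we obtain

$$\sum a_i^kv_i(v_i+\lambda_i^c)+c\,\sigma^{1+\nu}\Big(\frac{\sigma\|\Delta\|}{\tau}\Big)^2\le C\sigma^{1+\nu}\|w\|^2\to0.\tag{15}$$

Thus $v$ stays bounded and $\sigma\|\Delta\|/\tau\to0$.

Let $\bar v$ be a cluster point of $v$. Dividing (14) by $\tau$ and passing to the limit gives $\sum\bar v_i\nabla g_i(x^*)=0$. Hence $\lambda^c\pm\delta\bar v\in\Lambda$ for small $\delta>0$, and the minimality of $\lambda^c$ yields $\sum\psi'(\lambda_i^c)\bar v_i=0$.

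Since $a_i\lambda_i^c=-(1+\nu)\psi'(\lambda_i^c)$, inequality (15) reduces in the limit to $\sum a_i\bar v_i^2\le0$. Therefore $\bar v=0$. ■

By Theorem 2(a), the bound $p<1/2$ is sharp here as well.

**Remark 3.** The borderline $p=1/r$ is settled only for $r=2$, and there by an operator that is not a gradient. We do not decide the borderline case for convex minimization. The objectives in Theorem 2(b), (c) are nonsmooth, and we also do not decide whether smooth convex objectives admit larger exponents. ◇

## 4. Appendix

In all examples the method is exact, $\theta=0$ and $\chi_k\equiv1$, so that $\sigma_k=k-1$. The unique solution is $x^*=0$, and $x^k\to0$ by [10], Theorem 3.

The kernel (2) satisfies

$$\varphi'(-s)\le Cs^{p-1}\qquad\text{for small }s>0.\tag{16}$$

The entropy kernel satisfies (16) for every $p<1$. When dealing with that kernel, we fix $p=3/4$ in (16).

**Example 1.** Let $x=(\xi,z)\in\mathbb R^2\times\mathbb R$, $H_1=\operatorname{diag}(1,2)$, $H_2=\operatorname{diag}(2,1)$, and

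$$g_i(x):=\tfrac12\langle H_i\xi,\xi\rangle+\tfrac12z^2-z\quad(i=1,2),\qquad\mathcal Q(x):=\big(a(R\xi+\|\xi\|^2\xi),\ 1\big).$$

Here $R$ is the rotation by $\pi/2$ and $0<a\le\frac14$.

The operator is continuous and monotone. It is paramonotone, because $\langle\mathcal Q(x)-\mathcal Q(x'),x-x'\rangle=0$ forces $\xi=\xi'$, and then $\mathcal Q(x)=\mathcal Q(x')$. The origin is a solution. It is the only one, since $\langle\mathcal Q(x),x\rangle\ge z>0$ on $K\setminus\{0\}$. Moreover,

$$\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\},$$

so C1 holds, and C2 holds with $r=2$.

Start with $\xi^1\ne0$. Put

$$U_k:=u_1^k+u_2^k,\qquad\hat\lambda^k:=u^k/U_k,\qquad H(\lambda):=\lambda_1H_1+\lambda_2H_2.$$

By Lemma 1, $U_k/k\to1$ and $\hat\lambda^k-\lambda^k\to0$. The $\xi$-component of $\nabla h(x^k)$ is $y^k:=U_kH(\hat\lambda^k)\xi^k$, where $H(\hat\lambda^k)$ is diagonal with entries in $[1,2]$. Recursion (3) gives

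$$y^k-y^{k+1}=a\big(R\xi^{k+1}+\|\xi^{k+1}\|^2\xi^{k+1}\big).\tag{17}$$

In particular, $y^k\neq0$ for all $k$. Since $\xi^k\to0$, we have for large $k$

$$\|y^k-y^{k+1}\|\le\frac{3a}{2k}\|y^{k+1}\|,\qquad\langle y^k,Ry^{k+1}\rangle\ge\frac a{3k}\|y^{k+1}\|^2.\tag{18}$$

The first inequality implies

$$ck^{-2a}\le\|y^k\|\le Ck^{2a}.\tag{19}$$

Together, the inequalities (18) show that $y^k$ always turns in the same sense, through angles between $c/k$ and $C/k$. Hence there are subsequences $\mathcal N_1$ and $\mathcal N_2$ along which the direction of $y^k$ tends to $(1,0)$ and to $(0,1)$, respectively. The same is then true of $\xi^k$. The slacks $s_i^k:=-g_i(x^k)$ satisfy

$$s_1^k-s_2^k=\tfrac12\big((\xi_1^k)^2-(\xi_2^k)^2\big).\tag{20}$$

• *Let (16) hold with $p>1/2$.* Choose $a$ so small that $(2+4a)(1-p)<1$. Along $\mathcal N_i$, (19) and (20) give $s_i^k\ge ck^{-2-4a}$. By (16), $u_i^k=o(k)$ along $\mathcal N_i$. Thus both endpoints of $\Lambda$ are cluster points of $\{\lambda^k\}$.

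• *Let the kernel be (2) with $p=1/2$.* Then $s_i^k=(2u_i^k)^{-2}$. With $\eta^k:=H(\hat\lambda^k)^{-1}y^k=U_k\xi^k$, equation (20) becomes

$$\tfrac14\big((\hat\lambda_1^k)^{-2}-(\hat\lambda_2^k)^{-2}\big)=\tfrac12\big((\eta_1^k)^2-(\eta_2^k)^2\big).\tag{21}$$

This is the optimality condition for $\hat\lambda^k$ in the convex problem that defines $W(y^k)$, where

$$W(y):=\min_{\lambda\in\Lambda}\Big[\tfrac12\langle H(\lambda)^{-1}y,y\rangle+\frac1{4\lambda_1}+\frac1{4\lambda_2}-1\Big].$$

Note that $\frac14\|y\|^2\le W(y)\le\frac12\|y\|^2$. Using $\hat\lambda^{k+1}$ as a competitor for $W(y^k)$, we get

$$W(y^k)\le W(y^{k+1})+\langle\eta^{k+1},y^k-y^{k+1}\rangle+\tfrac12\|y^k-y^{k+1}\|^2.$$

By (17) and (19), the middle term satisfies

$$\langle\eta^{k+1},y^k-y^{k+1}\rangle=aU_{k+1}\|\xi^{k+1}\|^4\le Ck^{4a-3}\|y^{k+1}\|^2.$$

Together with (18) and $a\le\frac14$, this yields $W(y^k)\le(1+Ck^{-2})W(y^{k+1})$ for large $k$. Therefore $\inf_k\|y^k\|>0$.

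The right-hand side of (21) is thus eventually at least $c$ along $\mathcal N_1$ and at most $-c$ along $\mathcal N_2$. So $\{\lambda^k\}$ has cluster points on both sides of $(\frac12,\frac12)$. ◇

**Example 2.** Let $r\ge2$, $x=(\xi,z)\in\mathbb R^2$, and

$$g(x):=\tfrac1r|\xi|^r+\tfrac12z^2-z,\qquad J(x):=z+a\max\{z,f(\xi)\},\qquad\mathcal Q:=\partial J,$$

where $a>0$ and

$$f(\xi):=\tfrac1r|\xi|^r\big(1+\tfrac14\sin\ln|\xi|\big),\qquad f(0):=0.$$

For $\xi>0$, differentiation gives

$$\tfrac12\xi^{r-1}\le f'(\xi)\le\tfrac32\xi^{r-1},\qquad f''(\xi)\ge\tfrac14(3r-5)\xi^{r-2}>0.$$

Hence $f$ and $J$ are convex. The unique minimizer of $J$ on $K$ is $0$, and $\Lambda=[1,1+a]$. Condition C1 holds. So does C2, because $G=\frac1r|\xi|^r+\frac12z^2$ and $P=\frac{r-1}r|\xi|^r+\frac12z^2$.

Let (16) hold with $p>1/r$, and choose $a$ so small that

$$(1+2a)\frac r{r-1}<\frac1{1-p}.\tag{22}$$

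Start with $\xi^1\neq0$. By symmetry we may assume $\xi^1>0$. Write $\nabla h(x^k)=(y^k,-T_k)$, so that $y^k=u^k|\xi^k|^{r-2}\xi^k$ and $T_k=(1-z^k)u^k$. Then

$$y^{k+1}=y^k-a(1-\vartheta_k)f'(\xi^{k+1}),\qquad T_{k+1}=T_k+1+a\vartheta_k.\tag{23}$$

Here $\vartheta_k\in[0,1]$, with $\vartheta_k=1$ if $z^{k+1}>f(\xi^{k+1})$ and $\vartheta_k=0$ if $z^{k+1}<f(\xi^{k+1})$.

It follows that $\xi^k>0$ for all $k$ and $(1-o(1))k\le u^k\le Ck$. For large $k$ we also get $1\le y^k/y^{k+1}\le1+2a/k$. Consequently,

$$(\xi^k)^{r-1}\ge ck^{-1-2a}.$$

By (16), the slack satisfies $-g(x^k)\le Ck^{-1/(1-p)}$. By (22), this is $o((\xi^k)^r)$. Thus

$$z^k=(1+o(1))\tfrac1r(\xi^k)^r.\tag{24}$$

For large $k$ put $\ell_k:=(\ln y^k-\ln T_k)/(r-1)$. Then

$$\ell_k-\ln\xi^k\to0,\qquad\ell_k\to-\infty,\qquad|\ell_{k+1}-\ell_k|\le C/k.\tag{25}$$

The sequence $\{\ell_k\}$ crosses infinitely many intervals on which $\sin\ge\frac12$. By (25), each crossing occupies a block of indices $k,\dots,k'$ with $k'\ge(1+c)k$. On such a block, for large $k$, (24) gives $z^j<f(\xi^j)$. Hence $T_{k'}-T_k=k'-k$.

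In the same way, the intervals on which $\sin\le-\frac12$ give blocks with $T_{k'}-T_k=(1+a)(k'-k)$.

If $\lambda^k\to\bar\lambda$, then $T_k/k\to\bar\lambda$. The quotient $(T_{k'}-T_k)/(k'-k)$ would then tend to $\bar\lambda$ along both families of blocks. This forces $\bar\lambda=1$ and $\bar\lambda=1+a$, a contradiction. ◇

**Example 3.** In Example 2 take $r=2$ and any $a>0$, and add the constraint $-\xi\le0$. Use the kernel (2) with arbitrary $p\in(0,1)$. Now $\Lambda=[1,1+a]\times\{0\}$, so C1 fails, while C2 still holds with $r=2$.

Let $u^k$ continue to refer to the disc constraint. Relations (23) remain valid with

$$y^k=u^k\xi^k-p(\xi^k)^{p-1},$$

and $u^k$ is again of exact order $k$. Put $\alpha:=1/(2-p)$, so that $\frac12<\alpha<1$.

From $y^k\le y^1$ we get $\xi^k\le Ck^{-\alpha}$. Summing (23) then gives $y^k\ge-Ck^{1-\alpha}$. Hence $(\xi^k)^{p-1}\le Ck^{1-\alpha}$, that is, $\xi^k\ge ck^{-\alpha}$.

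The slack of the disc constraint is of order $k^{-1/(1-p)}$, and $1/(1-p)>2\alpha$. Therefore (24) holds.

Next, $u^k-T_k=z^ku^k=O(k^{1-2\alpha})$, so $u^{k+1}-u^k=O(1)$. Consequently,

$$u^{k+1}(\xi^{k+1}-\xi^k)+p\big[(\xi^k)^{p-1}-(\xi^{k+1})^{p-1}\big]=y^{k+1}-y^k-(u^{k+1}-u^k)\xi^k=O(k^{-\alpha}).$$

The two terms on the left have the same sign. Thus $|\xi^{k+1}-\xi^k|\le Ck^{-1-\alpha}$, and (25) holds with $\ell_k:=\ln\xi^k$. The concluding argument of Example 2 shows that the estimate for the disc constraint diverges. ◇
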